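# The Price of Shape Restrictions in Polynomial Calibration: Sharp Rates for Regular Score Densities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shape-restricted polynomial regression (RPR) calibrates a classifier by least squares over non-decreasing polynomials with values in $[0,1]$. We show that these restrictions can cost a power of the sample size $N$, even when they are correct and both hyperparameters are chosen by an oracle. Assume that scores lie in $[0,1]$ and have a density bounded above and away from zero. For large $N$ and $3\le n\le N^{1/3}$, consider the continuous non-decreasing calibrating functions within squared $L_2$ distance $n/N$ of a polynomial of degree at most $n$. The minimax squared $L_2$ risk over this class has order $n/N$. We prove that the worst-case risk of optimally tuned RPR has order**
$$\min\{\max(N^{-8/9}n^{2/3},\ N^{-25/28}n^{11/14}),\ N^{-2/3}\}.$$
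**Hence the largest factor by which RPR exceeds the bias–variance bound of unrestricted polynomial regression has order $N^{1/9}$. It has order $N^{3/28}$ when the probabilities are bounded away from 0 and 1. The lower bounds come from two explicit examples, and the upper bounds from an inequality between restricted and unrestricted polynomial approximation. Fitting first and projecting afterwards attains the minimax order.**

***Index Terms*—Probability calibration, monotone polynomials, least squares, lower bounds, shape-preserving approximation**

## I. Introduction

A binary classifier gives each sample a score $S$. Calibration is the estimation of $f(s)=\mathbb P\{Y=1\mid S=s\}$ from $N$ independent pairs of scores and labels. Wang, Li and Dang [1] estimate $f$ by least squares over polynomials of degree at most $k$ that are non-decreasing, take values in $[0,1]$, and have coefficients of $\ell_1$ norm at most $\lambda$. This estimator, RPR, is computed by a semidefinite program. They prove that it is consistent for continuous non-decreasing $f$, and they attribute its empirical advantage to the prior knowledge that it uses.

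Consistency does not show how efficiently this knowledge is used. Let $E_n(f)$ be the $L_2$ distance from $f$ to the polynomials of degree at most $n$. The usual bias–variance bound for unrestricted polynomial regression, at the best degree, is
$$U_N(f):=\min_{n\ge1}\{E_n(f)^2+n/N\}.\tag{1}$$
One would hope that adding correct restrictions preserves this bound up to a constant.

It does not. Take $f(s)=\max(s-h,0)$ with $h=N^{-1/3}$. The line $s-h$ has squared error $h^3/3$, so $U_N(f)$ has order $1/N$. But this line is negative at $0$. Lifting its value there with a polynomial of degree $k$ costs squared error of order $h^2/k^2$, while the variance grows like $k/N$. The best compromise has order $N^{-8/9}$.

This paper makes that calculation rigorous and determines the largest possible loss. All statistical results assume scores in $[0,1]$ with a density bounded above and away from zero.

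1. We determine, up to constants, the worst-case risk of optimally tuned RPR over the calibrating functions with $E_n(f)^2\le n/N$ (Theorem 7 and Table I). The lower bounds hold for all $(k,\lambda)$ simultaneously, so they cover every data-dependent choice of these parameters.
2. We bound the error of restricted approximation in terms of one unrestricted error and the extra degree allowed (Theorem 4). This is a quantitative form of the flexibility theorem of [1].
3. We show that two semidefinite programs attain the minimax order $n/N$ and still return a non-decreasing polynomial with values in $[0,1]$ (Theorem 8).
4. We show that one fixed function can lose almost the full factor $N^{1/9}$ at infinitely many sample sizes (Theorem 10).

Section II reviews earlier work. Section III defines the estimators and collects standard tools. Section IV gives the analysis, and Section V constructs the examples that complete the lower bounds. Section VI concludes.

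We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L_2$ and uniform norms on $[0,1]$, and $\|\cdot\|_I$ for the $L_2$ norm on $I$. Distances to sets are measured in $\|\cdot\|$. The space of polynomials of degree at most $n$ is $\Pi_n$, and $T_n$ is the Chebyshev polynomial. We put $x_\pm=\max(\pm x,0)$ and $\langle i\rangle=1+|i|$. The symbols $P_N$ and $P$ denote empirical and population means. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the parameters $\kappa$ and $\tau$ of Section III unless stated otherwise.

## II. Related work

### A. Shape-preserving approximation

Monotone polynomials satisfy Jackson-type estimates of every order [2], [3]. In the uniform norm, a power rate of unrestricted approximation implies the same rate of monotone approximation; see the survey [4].

Individual errors can nevertheless be very different. Lorentz and Zeller [5] constructed a monotone function for which the ratio of the two errors is unbounded. Shvedov [6] ruled out estimates by higher moduli of smoothness, and Wu and Zhou [7] gave related counterexamples in $L_p$. We borrow two devices from this literature: polynomials that violate a constraint only on a short interval, and localized polynomial partitions of unity.

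### B. Restricted least squares

Consistency of shape-restricted polynomial estimators is studied in [1], [8], [9]. Chatterjee [10] constructed a convex set over which least squares is not minimax. Kur and Rakhlin [11] bounded the error of least squares from below by the richness of the whole class, and Lemma 6 applies the same principle as these two papers. Al-Ghattas [12] showed that tightening a convex constraint can increase the risk even when the true parameter remains feasible. Our mechanism is different: $f$ satisfies the restrictions, but its good low-degree approximants do not.

Fitting first and enforcing monotonicity afterwards is an established method [13], [14]. Isotonization and rearrangement never increase the $L_2$ error for a monotone target [15]. Our two-step estimator is an instance of this idea.

### C. Comments and challenge

The counterexamples in [5]–[7] do not determine a statistical loss, because an estimator can raise its degree at a moderate cost in variance. One needs to know how much extra degree repairs the worst violation. We know of no earlier result that determines this trade-off or the resulting risk of RPR.

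**TABLE I.** Order of the worst-case risk when $E_n(f)^2\le n/N$

| Range of $n$ | Minimax | Optimally tuned RPR | Ratio |
|---|---|---|---|
| $3\le n\le N^{1/30}$ | $n/N$ | $N^{-8/9}n^{2/3}$ | $(N/n^3)^{1/9}$ |
| $N^{1/30}\le n\le N^{19/66}$ | $n/N$ | $N^{-25/28}n^{11/14}$ | $(N/n^2)^{3/28}$ |
| $N^{19/66}\le n\le N^{1/3}$ | $n/N$ | $N^{-2/3}$ | $N^{1/3}/n$ |

## III. Methodology

Let $\mathcal F$ be the set of continuous non-decreasing functions from $[0,1]$ to $[0,1]$. Throughout, $S$ has a density on $[0,1]$ with values in $[1/\kappa,\kappa]$, and $Y$ given $S$ is Bernoulli with mean $f(S)$, where $f\in\mathcal F$. Thus $\|g-f\|^2$ is within a factor $\kappa$ of the excess Brier score of $g$.

Put $\mathcal P_k=\Pi_k\cap\mathcal F$. For $0<\lambda\le\infty$, let $\mathcal P_{k,\lambda}$ consist of the polynomials $\sum a_\ell s^\ell\in\mathcal P_k$ with $\sum|a_\ell|\le\lambda$. The RPR estimator is
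$$\hat f_{k,\lambda}\in\arg\min_{g\in\mathcal P_{k,\lambda}}P_N(Y-g(S))^2,$$
with ties broken in any measurable way. We consider two optimally tuned risks:
$$R_N(f):=\inf_{k,\lambda}\mathbb E\|\hat f_{k,\lambda}-f\|^2,\qquad R_N^*(f):=\mathbb E\inf_{k,\lambda}\|\hat f_{k,\lambda}-f\|^2 .$$
The second lets the tuning depend on both the data and $f$, so $R_N^*\le R_N$. For a fixed $\tau\in(0,1/4]$, the target classes are
$$\mathcal A_{n,N}:=\{f\in\mathcal F:E_n(f)^2\le n/N\},\qquad \mathcal A^\tau_{n,N}:=\{f\in\mathcal A_{n,N}:\tau\le f\le1-\tau\}.$$

The two-step estimator is
$$\tilde p\in\arg\min_{p\in\Pi_n,\ \|p\|_\infty\le8}P_N(Y-p(S))^2,\qquad \tilde f_n:=\arg\min_{g\in\mathcal P_{40N}}\|g-\tilde p\|.\tag{2}$$
Both steps are semidefinite programs of polynomial size, by the representation of nonnegative polynomials [16] used in [1].

We use the following published facts.

**Lemma 1.** *(a) Let $\hat g$ be a least squares estimator over a compact convex set $\mathcal C\subset\Pi_k$, $k\ge1$, of functions bounded by $8$. Then*
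$$\mathbb E\|\hat g-f\|^2\lesssim\operatorname{dist}(f,\mathcal C)^2+k/N .$$
*If $\mathcal C\subset\mathcal F$, then $k/N$ may be replaced by $N^{-2/3}$.*

*(b) For a fixed function $\zeta(S,Y)$ with $|\zeta|\le1$, put*
$$\Omega(\zeta):=\sup\{|(P_N-P)(\zeta\,(g-f))|:g\in\mathcal F,\ \|g-f\|\le N^{-1/3}\}.$$
*Then $\mathbb E\,\Omega(\zeta)\lesssim N^{-2/3}$.*

The class $\mathcal F$ has $L_2$ bracketing entropy $O(1/\epsilon)$ under every probability measure [17, Theorem 2.7.5]. Part (a) is the oracle inequality for bounded regression over a convex class [18, Section 5.1], applied with the dimension or with this entropy bound. Part (b) is [17, Lemma 3.4.2] with the same entropy bound.

Let $\varphi(s)=\sqrt{s(1-s)}$ and $\Delta_n=(\varphi^2/n^2+1/n^4)^{1/2}$.

**Lemma 2.** *For $n,j\ge1$ and $p\in\Pi_n$,*
$$\|p'\|_\infty\le2n^2\|p\|_\infty,\qquad\|\varphi p'\|_\infty\le n\|p\|_\infty,\qquad\|\Delta_n^jp^{(j)}\|_\infty\le C_j\|p\|_\infty,\tag{3}$$
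$$\|\Delta_n^jp^{(j)}\|\le C_jn^{-1}\|\varphi p'\|,\tag{4}$$
$$|p(0)|\lesssim n\|p\|_{[0,3/4]},\qquad|p'(1/2)|\lesssim n^{3/2}\|p\|_{[0,3/4]}.\tag{5}$$

Here (3) and (4) are the Markov–Bernstein inequalities and their weighted $L_2$ forms [19], [20, Section 8.4]. The bounds (5) follow from the Legendre expansion on $[0,3/4]$ and the Cauchy–Schwarz inequality.

For an integer $m\ge3$, divide $[0,1]$ into the cells
$$I_i=\Big[\sin^2\frac{(i-1)\pi}{2m},\ \sin^2\frac{i\pi}{2m}\Big],\qquad 1\le i\le m.$$
Their lengths satisfy $\rho_i\asymp\min(i,m+1-i)/m^2$. Consequently
$$\rho_i\asymp\Delta_m\text{ on }I_i,\qquad\rho_l\lesssim\langle i-l\rangle\rho_i,\qquad\operatorname{diam}(I_i\cup I_l)\lesssim\langle i-l\rangle^2\rho_i.\tag{6}$$

**Lemma 3.** *There are $B_1,\dots,B_m\in\Pi_{20(m-1)}$, nonnegative on $[0,1]$ and with sum $1$, such that*
$$B_i\gtrsim1\text{ on }I_i,\qquad B_i+\rho_l|B_i'|\lesssim\langle i-l\rangle^{-40}\text{ on }I_l.\tag{7}$$

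*Proof of Lemma 3.* Let $J(t)$ be the multiple of $(\sin(mt/2)/\sin(t/2))^{40}$ with integral $1$ over a period. Then $J\gtrsim m$ for $|t|\le\pi/m$. Also $|J^{(a)}(t)|\lesssim m^{1+a}(1+m|t|)^{-40}$ for $|t|\le\pi$ and $a=0,1,2$. Define
$$B_i(\sin^2(\theta/2))=\int_{(i-1)\pi/m}^{i\pi/m}[J(\theta-t)+J(\theta+t)]\,dt.$$
The right side is an even trigonometric polynomial of degree at most $20(m-1)$. All claims except the derivative bound are immediate. For that bound, use $ds/d\theta\asymp m\rho_l$ on an interior cell. On an end cell, use the bound on $J''$ and the vanishing of the $\theta$-derivative at $0$ and $\pi$. □

## IV. Theoretical analysis

### A. Quantitative flexibility

**Theorem 4.** *Let $f\in\mathcal F$, $n\ge1$ and $\delta:=E_n(f)\le1/n$. For every integer $m\ge\max(n,3)$,*
$$\operatorname{dist}(f,\mathcal P_{40m})^2\lesssim\delta^2+\frac{(n\delta)^{4/3}}{m^2}+\frac{\delta^{8/7}n^{18/7}}{m^3}+\frac{\delta^{4/5}n^{24/5}}{m^6}+\Big(\frac nm\Big)^{22},\tag{8}$$
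*with an absolute constant. The second term may be omitted if $\tau\le f\le1-\tau$ and $128n^2\delta^2<\tau^3$.*

The construction first adds enough to the derivative of the best approximant to make it nonnegative. It then removes the surplus locally by multiplication, which preserves the sign.

*Proof of Theorem 4.* Let $p$ be the orthogonal projection of $f$ onto $\Pi_n$, and let $M=\|p\|_\infty$. If $M\ge4$, then (3) gives $|p-f|\ge M/4$ on an interval of length $1/(4n^2)$, so $M\le8n\delta$. In all cases, therefore, $M\le8$. Measure the violations of the restrictions by
$$\beta=\max\{-p(0),\,p(1)-1,\,0\},\qquad\gamma_i=\max_{I_i}(p')_- .$$
Put $\varepsilon=(n/m)^{11}$. Parts (i)–(iii) construct $Q\in\mathcal P_{40m}$ with
$$\|Q-p\|^2\lesssim\delta^2+\beta^2/m^2+\sum_i\gamma_i^2\rho_i^3+\varepsilon^2.\tag{9}$$
Parts (iv) and (v) bound the violations.

**(i) Construction.** For sequences, write $|x|_\rho^2=\sum_i\rho_ix_i^2$ and $(Gx)_i=\sum_l\langle i-l\rangle^{-2}x_l$. By (6) and the summability of $\langle i\rangle^{-3/2}$, we have $|Gx|_\rho\lesssim|x|_\rho$. Set
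$$x_i=\gamma_i\rho_i+\rho_i^{-1/2}\|p-f\|_{I_i}+\beta\,\mathbb I\{i\in\{1,m\}\},\qquad y=Gx.$$
Then $y\ge x$ and $y_l\le\langle i-l\rangle^2y_i$.

We first fix the endpoint values of $Q$. Let $t_0$ and $t_1$ minimize $|p-f|$ over $I_1$ and $I_m$, respectively. Put
$$v_0=\min\{p(0)_+,f(t_0)\},\qquad v_1=\max\{\min(p(1),1),f(t_1)\}.$$
Then $0\le v_0\le v_1\le1$. Since $p\ge p(0)-\gamma_1\rho_1$ on $I_1$, we have $|p(0)-v_0|\le x_1$. Likewise $|p(1)-v_1|\le x_m$.

Let $\bar f$ be $f$ clipped to $[v_0,v_1]$. A point where $f<v_0$ lies in $I_1$, and there $-\gamma_1\rho_1\le p-v_0\le p-f$. The other end is symmetric. Hence $\int_{I_i}|p-\bar f|\le\rho_ix_i$ for every $i$.

Let $\nu$ be the measure $d\bar f$ plus atoms of mass $\bar f(0)-v_0$ at $0$ and $v_1-\bar f(1)$ at $1$. It is nonnegative and has total mass $v_1-v_0$.

Next put $A=C_0\sum_iy_iB_i/\rho_i$. By (6) and (7), $A\asymp y_l/\rho_l$ on $I_l$. Choose the absolute constant $C_0$ so that $A\ge2(p')_-$. Then
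$$q:=p'+A\ge\max\{|p'|,A/2\}.$$
For every polynomial $B$, integration by parts gives
$$\int qB-\int B\,d\nu=\int AB+(p(1)-v_1)B(1)-(p(0)-v_0)B(0)-\int(p-\bar f)B'.\tag{10}$$
Define $\mu_i=\int qB_i$ and $e_i=\mu_i-\int B_i\,d\nu$. Then $e_i\le\mu_i$, and (7) and (10) give $|e_i|\lesssim(Gy)_i$.

Let $\pi_i$ be the probability density $qB_i/\mu_i$ if $e_i>0$, and $B_i/\int B_i$ otherwise. Define
$$Q(s)=v_0+\int_0^s\sum_i(qB_i-e_i\pi_i).$$
Every summand is nonnegative and has integral $\int B_i\,d\nu$. So $Q$ is non-decreasing from $v_0$ to $v_1$, and $Q\in\mathcal P_{40m}$.

**(ii) The corrections are local.** We claim that
$$|e_i|\int_{I_l}\pi_i\lesssim(|e_i|+\varepsilon)\langle i-l\rangle^{-3}.\tag{11}$$
For $e_i\le0$ this follows from (6) and (7). Suppose $e_i>0$, and write $D=\langle i-l\rangle$. Since $B_i\gtrsim1$ on $I_i$,
$$\mu_i\gtrsim y_i+\int_{I_i}|p'|.$$
In particular, $A\lesssim D^3\mu_i/\rho_i$ on $I_l$.

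Because $\Delta_m\le(n/m)\Delta_n$, (3) gives $|p^{(11)}|\lesssim\varepsilon\rho_j^{-11}$ on each $I_j$. Let $T$ be the degree-9 Taylor polynomial of $p'$ at a point of $I_i$. On $I_l$, (6) gives
$$|p'-T|\lesssim(D^2\rho_i)^{10}\,\varepsilon\,(D/\rho_i)^{11}=D^{31}\varepsilon/\rho_i.$$
Equivalence of norms on $\Pi_9$ gives, again on $I_l$,
$$|T|\lesssim D^{18}\rho_i^{-1}\int_{I_i}|T|\lesssim D^{18}(\mu_i+\varepsilon)/\rho_i.$$
Thus $q\lesssim D^{31}(\mu_i+\varepsilon)/\rho_i$ on $I_l$, and $\int_{I_l}qB_i\lesssim D^{-8}(\mu_i+\varepsilon)$. Multiplying by $e_i/\mu_i\le1$ proves (11).

**(iii) The error.** Fix $s\in I_j$ and put $\Phi=\sum_{i\le j}B_i$. Applying (10) to $\Phi$ yields
$$\begin{aligned}Q(s)-p(s)={}&(v_0-p(0))(1-\Phi(0))+(v_1-p(1))\Phi(1)+\int(p-\bar f)\Phi'\\&+\int A\,(\mathbb I_{[0,s]}-\Phi)+\sum_ie_i\Big(\mathbb I\{i\le j\}-\int_0^s\pi_i\Big).\end{aligned}$$
Since $\sum_iB_i=1$, (7) gives $|\mathbb I_{[0,s]}-\Phi|+\rho_l|\Phi'|\lesssim\langle j-l\rangle^{-39}$ on $I_l$. The first four terms are therefore $O((Gy)_j)$.

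In the last sum, the $i$th bracket is bounded in absolute value by the mass of $\pi_i$ on the cells with $|l-i|\ge|j-i|$. By (11), the sum is $O((G|e|)_j+\varepsilon)$. Hence $|Q-p|\lesssim(G^3x)_j+\varepsilon$ on $I_j$, and (9) follows.

**(iv) Violations near the endpoints.** Suppose $\beta>0$ and $\tau\le f\le1-\tau$, allowing $\tau=0$ for the moment. As $|p'|\le16n^2$, we have $|p-f|\ge(\beta+\tau)/2$ on an interval of length $(\beta+\tau)/(32n^2)$. Thus
$$(\beta+\tau)^3\le128n^2\delta^2.$$
This bounds $\beta^2/m^2$ by a multiple of the second term of (8). It also shows that $\beta=0$ under the last hypothesis of the theorem.

If $p'\le-\gamma<0$ on an interval $I$, then $f-p$ increases there at rate at least $\gamma$. Hence
$$\|f-p\|_I^2\ge\gamma^2|I|^3/12.\tag{12}$$
Since $|p''|\lesssim n^4$, we have $p'\le-\gamma_i/2$ on an interval of length $\gtrsim\gamma_i/n^4$ whenever $\gamma_i>0$. So (12) gives $\gamma_i^5\lesssim\delta^2n^{12}$. For $i\in\{1,m\}$, this bounds $\gamma_i^2\rho_i^3$ by a multiple of the fourth term of (8).

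**(v) Violations in the interior.** For $1<i<m$, put $\tilde I_i=I_{i-1}\cup I_i\cup I_{i+1}$ and $\delta_i=\|f-p\|_{\tilde I_i}$. Only indices with $\gamma_i>0$ matter. If $p'$ is monotone on $\tilde I_i$, then $p'\le-\gamma_i$ on a neighboring cell, and (12) gives $\gamma_i^2\rho_i^3\lesssim\delta_i^2$.

Call the remaining indices exceptional. For such $i$, let $K_i=|p'''(z_i)|$ be the maximum of $|p'''|$ on $\tilde I_i$. Start at a point of $I_i$ where $p'=-\gamma_i$, and move in a direction in which the linear Taylor term of $p'$ is nonpositive. Then $p'\le-\gamma_i/2$ for a distance at least $\min\{c\rho_i,\sqrt{\gamma_i/K_i}\}$. By (12),
$$\gamma_i^2\rho_i^3\lesssim\delta_i^2+\delta_i^{8/7}(K_i^2\rho_i^7)^{3/7}.\tag{13}$$

Put $H=\Delta_n^7(p''')^2$, so that $K_i^2\rho_i^7\lesssim(n/m)^7H(z_i)$. Split the exceptional indices by residue modulo 4. Within a class, the intervals $\tilde I_i$ are disjoint, and each contains a zero of $p''$. By Rolle's theorem, $H$ has a zero in the convex hull of any two consecutive intervals. Each point lies in at most two such hulls. Bounding the last term of each class by $\|H\|_\infty$, we obtain
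$$\sum_{i\text{ exceptional}}H(z_i)\lesssim\|H\|_\infty+\int|H'|.$$

By (3), $\|H\|_\infty\lesssim1/n$. To bound the integral, note that $(\varphi^2p')'\in\Pi_n$ is orthogonal to $f-p$. Integration by parts and (3) then give
$$\|\varphi p'\|^2=\int\varphi^2p'\,df\le4n.$$
Since $|\Delta_n'|\le1/2$, (4) implies
$$\int|H'|\lesssim\|\Delta_n^3p'''\|^2+\|\Delta_n^3p'''\|\,\|\Delta_n^4p^{(4)}\|\lesssim1/n.$$
Summing (13) with Hölder's inequality now gives
$$\sum_{1<i<m}\gamma_i^2\rho_i^3\lesssim\delta^2+\delta^{8/7}(n^6/m^7)^{3/7}.$$
Together with (9) and part (iv), this proves (8). □

### B. Two sources of error

For each $d$, the class $\mathcal P_{k,\lambda}$ either contains $\mathcal P_d$ or does not. If it does not, it cannot repair a violation cheaply. If it does, least squares fits noise.

**Lemma 5.** *Let $d\ge1$ and suppose $\mathcal P_d\not\subset\mathcal P_{k,\lambda}$. For every $Q\in\mathcal P_{k,\lambda}$ and $p\in\Pi_d$,*
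$$V_d(p):=\max\Big\{\frac{p(0)_-}{d},\ \frac{p'(1/2)_-}{d^{3/2}}\Big\}\lesssim\|Q-p\|+2^{-d}.$$

*Proof of Lemma 5.* The monomial coefficients of $T_j(2s-1)$ alternate in sign, so their $\ell_1$ norm is $T_j(3)\le6^j$. A member of $\mathcal P_d$ has Chebyshev coefficients bounded by 2. Its monomial coefficients therefore have $\ell_1$ norm at most $3\cdot6^d$. So the hypothesis forces $k<d$ or $\lambda<3\cdot6^d$.

Let $T$ be the truncation of $Q$ at degree $10d$. In the first case $T=Q$. In the second, $6(3/4)^{10}<1/2$ gives $|Q-T|+|Q'-T'|\lesssim2^{-d}$ on $[0,3/4]$. Apply (5) to $T-p$, and use $Q(0)\ge0$ and $Q'(1/2)\ge0$. □

**Lemma 6.** *Let $\eta>0$ and $d\ge20m$. Suppose that $f(1-f)\ge\eta$ on $[3/4,7/8]$, and that some $g\in\mathcal P_d$ satisfies*
$$g'(s)\ge\eta(s-1/2)^2\ \text{ on }[0,1],\qquad\|g-f\|\le1/m.$$
*There are $c,C>0$, depending only on $\eta$ and $\kappa$, with the following property. If $C\le m\le cN^{1/3}$, then with probability at least $c$,*
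$$\|\hat f_{k,\lambda}-f\|^2\ge cm/N\quad\text{for all }(k,\lambda)\text{ with }\mathcal P_d\subset\mathcal P_{k,\lambda}.$$

*Proof of Lemma 6.* Put $b_i(s)=s(1-s)(s-1/2)^4B_i(s)\in\Pi_{20m}$. These polynomials vanish at both endpoints. By (6) and (7),
$$\sum_i|b_i|\le1,\qquad\sum_i|b_i'(s)|\lesssim m(s-1/2)^2.\tag{14}$$
So there is $\alpha\in(0,1]$, depending only on $\eta$, such that $g_\sigma:=g+(\alpha/m)\sum_i\sigma_ib_i$ lies in $\mathcal P_d$ for all signs $\sigma_i$.

Let $\xi=Y-f(S)$, $Z_i=P_N(\xi b_i)$ and $Z=\sum_i|Z_i|$. For every $i$,
$$\mathbb EZ_i^2\lesssim(mN)^{-1},\qquad\mathbb EZ_i^4\lesssim(mN)^{-2}+m^{-1}N^{-3}\lesssim(mN)^{-2}.$$
A fixed fraction of the cells lie in $[3/4,7/8]$. For these, $\mathbb EZ_i^2\gtrsim(mN)^{-1}$, and Hölder's inequality gives $\mathbb E|Z_i|\gtrsim(mN)^{-1/2}$. Thus $\mathbb EZ\gtrsim\sqrt{m/N}$ and $\mathbb EZ^2\lesssim m/N$. By the Paley–Zygmund inequality, there is $c'>0$ with
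$$\mathbb P\{Z\ge c'\sqrt{m/N}\}\ge2c'.\tag{15}$$

Choose $\sigma_i$ so that $\sigma_iZ_i=|Z_i|$, and put $u=g_\sigma-f$. Then $\|u\|\le2/m$. Take any $(k,\lambda)$ as in the statement, and put $e=\hat f_{k,\lambda}-f$. If $\|e\|>N^{-1/3}$, the conclusion holds. Otherwise, use first-order optimality in the direction of $g_\sigma$. It gives $P_N[(\xi-e)(u-e)]\le0$, and hence
$$P_N(\xi u)\le P_N(eu)+P_N(\xi e).$$
Since $P(\xi e)=0$ and $P(eu)\le2\kappa\|e\|/m$, it follows that
$$\alpha Z\le2\kappa\|e\|+m\Lambda,\tag{16}$$
where
$$\Lambda=|P_N(\xi(g-f))|+\Omega(\xi)+\Omega(g-f)+\frac1m\sum_i\Omega(b_i).$$
The variable $\Lambda$ does not depend on $(k,\lambda)$. By Lemma 1(b),
$$m\,\mathbb E\Lambda\lesssim N^{-1/2}+mN^{-2/3}=\sqrt{m/N}\,\big(m^{-1/2}+m^{1/2}N^{-1/6}\big).$$
For $C$ large and $c$ small, Markov's inequality gives $m\Lambda\le\frac12\alpha c'\sqrt{m/N}$ with probability at least $1-c'$. Combine this with (15) and (16). □

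### C. The order of the risk

Define
$$m_1=N^{1/9}n^{2/3},\qquad m_2=N^{3/28}n^{11/14}.$$
Then $m_1\ge m_2$ exactly when $n\le N^{1/30}$. Also $m_2\le N^{1/3}$ exactly when $n\le N^{19/66}$, and in this range
$$n/m_2=(n^2/N)^{3/28}\le N^{-1/22}.\tag{17}$$

**Theorem 7.** *Assume the model of Section III. For $N\ge N_0(\kappa,\tau)$ and $3\le n\le N^{1/3}$,*
$$\sup_{f\in\mathcal A_{n,N}}R_N(f)\asymp\frac{\min\{\max(m_1,m_2),N^{1/3}\}}{N},\qquad\sup_{f\in\mathcal A^\tau_{n,N}}R_N(f)\asymp\frac{\min\{m_2,N^{1/3}\}}{N}.$$
*Both statements also hold with $R_N^*$ in place of $R_N$.*

*Proof of Theorem 7.* The Bernstein polynomials of any $f\in\mathcal F$ lie in $\mathcal F$ and converge to $f$. Lemma 1(a), with $\lambda=\infty$ and $k\to\infty$, therefore gives
$$R_N(f)\lesssim N^{-2/3}\quad\text{for every }f\in\mathcal F.\tag{18}$$
This proves the upper bounds for $n>N^{19/66}$.

Let $n\le N^{19/66}$ and $f\in\mathcal A_{n,N}$. Then $\delta=E_n(f)$ satisfies $n^2\delta^2\le N^{-3/22}$. Moreover,
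$$(n\delta)^{4/3}\le m_1^3/N,\qquad\delta^{8/7}n^{18/7}\le m_2^4/N,\qquad\delta^{4/5}n^{24/5}\le m_2^7/N.$$
Theorem 4 and (17) give
$$\operatorname{dist}(f,\mathcal P_{40m})^2\lesssim m/N\tag{19}$$
for $m=\lceil\max(m_1,m_2)\rceil$. If $f\in\mathcal A^\tau_{n,N}$ and $N$ is large, the second term of (8) is absent, so (19) holds for $m=\lceil m_2\rceil$. Lemma 1(a) with $\mathcal C=\mathcal P_{40m}$ completes the upper bounds.

For $n\le N^{1/30}$, Section V-A constructs $f\in\mathcal A_{n,N}$ with $R_N^*(f)\gtrsim m_1/N$. For $n\le N^{19/66}$, Section V-B constructs $f\in\mathcal A^{1/4}_{n,N}$ with $R_N^*(f)\gtrsim m_2/N$. The classes increase with $n$, so the second example at $\lfloor N^{19/66}\rfloor$ gives the lower bound $N^{-2/3}$ for all larger $n$. □

The loss is avoidable, even if the output must be a monotone polynomial.

**Theorem 8.** *Under the assumptions of Theorem 7, the minimax risks over $\mathcal A_{n,N}$ and $\mathcal A^\tau_{n,N}$ have order $n/N$. The estimator (2) attains this order.*

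*Proof of Theorem 8.* For $f\in\mathcal A_{n,N}$ we have $nE_n(f)\le1$. As shown in the proof of Theorem 4, the projection of $f$ onto $\Pi_n$ is then bounded by 8. So Lemma 1(a) gives $\mathbb E\|\tilde p-f\|^2\lesssim n/N$. Projection onto a closed convex set is nonexpansive, and hence
$$\|\tilde f_n-f\|\le\|\tilde p-f\|+\operatorname{dist}(f,\mathcal P_{40N}).$$
By (8) with $m=N$, the square of the last term is $O(n/N)$.

For bounded $n$, the lower bound follows by testing between two constants near $1/2$ at distance $cN^{-1/2}$. Otherwise take $m=\lfloor n/20\rfloor$, and let $\mathcal I$ contain every $L$th index with $I_i\subset[3/4,7/8]$. Consider
$$f_\sigma(s)=\frac14+\frac s2+c\sqrt{m/N}\sum_{i\in\mathcal I}\sigma_ib_i(s),\qquad\sigma_i=\pm1.$$
By (14) and $m^3\le N$, for small $c$ these functions lie in $\mathcal P_n$ and take values in $[1/4,3/4]$. For a large absolute constant $L$, (7) shows that $\|f_\sigma-f_{\sigma'}\|_{I_i}^2\gtrsim1/N$ whenever $\sigma_i\ne\sigma_i'$. Changing one sign gives a Kullback–Leibler divergence $O(c^2)$ between the laws of the sample. Assouad's lemma [21] gives risk $\gtrsim|\mathcal I|/N\gtrsim n/N$. □

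**Corollary 9.** *In the model of Section III, for $N\ge N_0(\kappa,\tau)$,*
$$\sup_{f\in\mathcal F}\frac{R_N(f)}{U_N(f)}\asymp N^{1/9},\qquad\sup_{f\in\mathcal F,\ \tau\le f\le1-\tau}\frac{R_N(f)}{U_N(f)}\asymp N^{3/28}.$$
*The same holds for $R_N^*$.*

*Proof of Corollary 9.* For the lower bounds, take $n=3$ in Theorem 7 and note that $U_N\le6/N$ on $\mathcal A_{3,N}$. For the upper bounds, put $n=\max\{3,\lceil NU_N(f)\rceil\}$. Then $f\in\mathcal A_{n,N}$ and $n/N\le3U_N(f)$. If $n>N^{1/3}$, use (18). Otherwise use Theorem 7, together with $m_1/n\le N^{1/9}$ and $m_2/n\le N^{3/28}$. □

## V. Examples

Throughout this section $N$ is large. If $f,g,m,d$ satisfy the hypotheses of Lemma 6 and $p\in\Pi_d$, then Lemmas 5 and 6 give
$$R_N^*(f)\gtrsim\min\Big\{\frac mN,\ \big(cV_d(p)-2^{-d}-\|f-p\|\big)_+^2\Big\}.\tag{20}$$

### A. Example 1: a clipped ramp

Let $3\le n\le N^{1/30}$ and $l=\lceil n/2\rceil$. Define $W\in\Pi_{2l-2}$ and $g\in\mathcal P_n$ by
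$$W(\sin^2(\theta/2))=\Big(\frac{\sin(l\theta/2)}{\sin(\theta/2)}\Big)^4,\qquad g(s)=\frac s4+\frac{\int_0^sW}{4\int_0^1W}.$$
We have $\int_0^1W\lesssim n^2$, and $W\gtrsim n^4$ on $[0,c/n^2]$. So $g(s)\gtrsim n^2s$ on that interval. Put
$$h=c_1nN^{-1/3},\qquad p=g-h,\qquad f=p_+ .$$
The functions $f$ and $p$ differ by at most $h$, and only on an interval of length $O(h/n^2)$. Thus $\|f-p\|^2\lesssim c_1^3n/N$. Fix $c_1\le1$ so that $\|f-p\|^2\le n/N$. Then $f\in\mathcal A_{n,N}$.

Take $m=\lfloor m_1\rfloor\le N^{2/15}$ and $d=20m$. We have $g'\ge1/4$ and $\|g-f\|\le h\le1/m$. Also $1/8\le f\le1/2$ on $[3/4,7/8]$. So Lemma 6 applies with an absolute $\eta$. Finally,
$$V_d(p)\ge h/d\asymp\sqrt{m_1/N}.$$
By (17) and $m_1\ge m_2$, both subtracted terms in (20) are of smaller order. Hence $R_N^*(f)\gtrsim m_1/N$.

### B. Example 2: a short plateau

Let $3\le n\le N^{19/66}$, and let $l$ be the largest odd integer with $4l-1\le n$. Now put $W(x)=(T_l(x)/(lx))^4$. Since $|T_l(x)|=|\sin(l\arcsin x)|$, this polynomial satisfies
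$$W(0)=1,\qquad W(x)\gtrsim1\ \text{ for }|x|\le\frac1{2l},\qquad W(x)\lesssim\min\{1,|lx|^{-4}\}\ \text{ for }|x|\le\frac12.$$
Let $h=c_1(n^5N)^{-1/7}$ with $c_1\le1$. Then $nh\to0$ uniformly over the stated range of $n$. For $t\in\{0,1\}$, define
$$p_t(s)=\frac12+c_0\int_0^{s-1/2}\big[tx^2+l^3(x^2-h^2)W(x)\big]dx,\qquad f_t(s)=\max_{0\le r\le s}p_t(r).$$
Then $p_t\in\Pi_n$, and $|p_t-1/2|\le1/8$ for a small absolute constant $c_0$.

Write $x=s-1/2$. The polynomial $p_t$ decreases only where $|x|\le h$, and its total decrease is $O(n^3h^3)$. For $2h\le x\le1/(2l)$ we have $p_t'\gtrsim n^3x^2$, so the decrease is recovered by $x=Ch$. Therefore
$$\|f_t-p_t\|^2\lesssim n^6h^7=c_1^7n/N.$$
Fix $c_1$ so that $\|f_t-p_t\|^2\le n/(4N)$. Then $f:=f_1$ and $2f_0-1/2$ both lie in $\mathcal A^{1/4}_{n,N}$.

The auxiliary function $f_0$ supplies the polynomial that Lemma 6 requires. Let $d=40\lceil m_2\rceil$. By (19), some $Q\in\mathcal P_d$ satisfies $\|Q-(2f_0-1/2)\|^2\lesssim m_2/N$. Put
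$$g=Q/2+1/4+c_0x^3/3.$$
Then $g\in\mathcal P_d$ and $g'\ge c_0x^2$. Since $p_1=p_0+c_0x^3/3$ and $m_2\le N^{1/3}$,
$$\|g-f\|\lesssim\sqrt{m_2/N}\le1/m_2.$$
So Lemma 6 applies with $m=\lfloor cm_2\rfloor$ for a small constant $c$. Finally, $p_1'(1/2)=-c_0l^3h^2$, which gives
$$V_d(p_1)^2\gtrsim\frac{n^6h^4}{m_2^3}\asymp\frac{n^{22/7}N^{-4/7}}{m_2^3}=\frac{m_2}N.$$
By (17) and (20), $R_N^*(f)\gtrsim m_2/N$. This completes the proof of Theorem 7.

### C. Example 3: one function for infinitely many sample sizes

The first two examples depend on $N$. That dependence can be removed at an arbitrarily small cost in the rate.

**Theorem 10.** *Assume the model of Section III, and let $0<\omega_N\to\infty$. There is a fixed $f\in\mathcal F$ such that*
$$R_N^*(f)>N^{1/9}U_N(f)/\omega_N\tag{21}$$
*for infinitely many $N$. Such functions form a residual subset of $\mathcal F_0=\{f\in\mathcal F:f(0)=0\}$ in the uniform norm.*

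*Proof of Theorem 10.* Let $\mathcal O_j$ be the set of $f\in\mathcal F_0$ that satisfy (21) for some $N\ge j$. Changing $f$ uniformly by at most $t$ changes each $E_n(f)$ by at most $t$ and each loss by at most $2t$. It changes the law of the sample by at most $Nt$ in total variation. Both sides of (21) are therefore continuous in $f$, and $\mathcal O_j$ is open.

The polynomials $g\in\mathcal F_0$ with $\min g'>0$ are dense in $\mathcal F_0$, as one sees by mixing Bernstein polynomials with the identity. Fix such a $g$, and put $p=g-N^{-1/3}$ and $f=p_+$. In the rest of this paragraph, constants depend on $g$. We have $\|f-p\|^2\lesssim1/N$, so $U_N(f)\lesssim1/N$. For large $N$, (20) applies with $m=\lfloor N^{1/9}\rfloor$ and $d=20m$. Since $V_d(p)\gtrsim N^{-4/9}$, it gives $R_N^*(f)\gtrsim N^{-8/9}$. Thus $f\in\mathcal O_j$ for large $N$, while $\|f-g\|_\infty\le N^{-1/3}$.

So each $\mathcal O_j$ is open and dense in the complete space $\mathcal F_0$. Baire's theorem finishes the proof. □

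## VI. Conclusions and future work

For scores in $[0,1]$ with a density bounded above and away from zero, optimally tuned RPR can exceed the unrestricted bound (1) by a factor of order $N^{1/9}$, and by no more. The extreme case comes from the requirement that the polynomial take values in $[0,1]$. When the probabilities stay away from 0 and 1, monotonicity still costs a factor of order $N^{3/28}$. On the classes $\mathcal A_{n,N}$, imposing the restrictions after fitting removes the loss.

These results concern orders of squared $L_2$ risk. We have not optimized the constants, and we make no claim about binned calibration errors or about the sample sizes used in [1].

Two extensions remain open. One is to score densities that vanish or are unbounded. The other is to other score intervals. For $\lambda=\infty$ the results transfer to any compact interval by an affine change of variable. A finite coefficient budget is not invariant under this change, and Lemma 5 uses the position of $[0,1]$.
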